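# Learn the Learning Rate If You Can: The Price of Bounded Regret with Infinitely Many Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that Hedge would have had bounded regret, had we known which fixed learning rate to use. De Rooij, Van Erven, Grünwald and Koolen (2013) showed that for two experts with binary losses this knowledge is unnecessary, because Follow-the-Leader (FTL) then has bounded regret too. They asked whether this extends to more experts and other losses. They also set the goal of competing with the best learning rate for countably many experts with a prior.

For finitely many experts, we show that their result extends exactly when the set of possible loss values is finite. A different strategy handles all bounded losses.

For infinitely many experts, no strategy succeeds. For every prior we construct random losses on which some fixed learning rate keeps its cumulative mixability gap below $\varepsilon$ forever. Yet every strategy has regret at least $\sqrt T/\ln^3T$ against one of the first two experts, infinitely often.

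For power-law priors we determine the exact price. If the good learning rate is known to lie in a compact set $E$, then the optimal growth exponent of the regret is $\min\{\dim_{\rm P}E,1/2\}$, where $\dim_{\rm P}$ is packing dimension.

## 1 Introduction

We study the Hedge setting (Freund and Schapire, 1997) for data that are easy in a specific sense: the Hedge algorithm has bounded regret on them, provided that it is run with the right fixed learning rate. The learner does not know this rate, and our goal is to find out what her ignorance costs. With finitely many experts it costs a constant. We show that with countably many experts it can cost order $\sqrt T$, as much as the regret on the hardest data. We begin with the setting and the results, and then compare them with earlier work.

### 1.1 Overview

In round $t$ the learner chooses a probability vector $\mathbf w_t$ on the experts. Each expert $k$ then receives a loss $\ell_{t,k}\in[0,1]$, and the learner suffers $h_t=\sum_kw_{t,k}\ell_{t,k}$. Capital letters denote sums over rounds, so her regret against expert $k$ is $\mathcal R_{T,k}=H_T-L_{T,k}$.

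The experts carry a prior $\pi$ with all $\pi_k>0$. If their number $K$ is finite, we take $\pi$ uniform and write $L_T^*=\min_kL_{T,k}$ and $\mathcal R_T=H_T-L_T^*$. A prior on $\{1,2,\dots\}$ is a *power law* if $\pi_k$ is within constant factors of $k^{-\beta}$ for some $\beta>1$. An example is $\pi_k=1/(k(k+1))$.

Hedge with learning rate $\eta$ plays $w^{(\eta)}_{t,k}\propto\pi_ke^{-\eta L_{t-1,k}}$. Its cumulative *mix loss* and cumulative *mixability gap* are
$$
M_T^{(\eta)}=-\frac1\eta\ln\sum_k\pi_ke^{-\eta L_{T,k}},\qquad \Delta^{(\eta)}_T=H^{(\eta)}_T-M^{(\eta)}_T .
$$
Keeping a single term of the sum gives
$$
\mathcal R^{(\eta)}_{T,k}\le\frac{\ln(1/\pi_k)}{\eta}+\Delta_T^{(\eta)}.\tag{1}
$$
We call $\eta$ *good* for a loss sequence if $\sup_T\Delta^{(\eta)}_T<\infty$. A good rate has bounded regret against every expert. For finite $K$ the converse also holds, since $\Delta^{(\eta)}_T\le\mathcal R_T^{(\eta)}$.

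De Rooij et al. (2013, Theorem 18) prove that for $K=2$ and losses in $\{0,1\}$,
$$
\mathcal R_T^{(\eta)}\text{ is bounded}\quad\Longrightarrow\quad\mathcal R_T^{\rm ftl}\text{ is bounded},\tag{2}
$$
where FTL spreads its weight uniformly over the current best experts. Their FlipFlop algorithm therefore has bounded regret on such data whenever a good rate exists. They leave (2) open for more experts and other losses. In their Section 6.2 they propose to compete with the best $\eta$ on countable and larger sets of experts, starting from (1).

We determine how far these aims can be met.

1. For finite $K$, implication (2) holds if and only if the losses are restricted to a finite set (Theorem 2). Another strategy satisfies it without this restriction (Corollary 5).
2. For infinitely many experts and a grid of $n$ candidate rates, the price of not knowing the good one is linear in $n$ (Theorem 10).
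3. For infinitely many experts and a compact set $E$ of candidate rates, bounded regret is attainable if and only if $E$ is countable. For power-law priors the optimal exponent of $T$ is $\min\{\dim_{\rm P}E,1/2\}$ (Theorem 12).

For example, take $\pi_k=1/(k(k+1))$, and promise the learner that some $\eta\in[1,2]$ will have $\Delta_T^{(\eta)}\le0.01$ for all $T$. She can still be forced to have regret at least $\sqrt T/400$ against expert 1 or expert 2, infinitely often.

### 1.2 Related Work

The closest result is the LLR algorithm of Koolen, Van Erven and Grünwald (2014). For finitely many experts it matches the regret of the best rate in a wide range, up to a factor polylogarithmic in $K$ and $1/\eta$. It does so by giving mixability gap budgets to a grid of rates. Our upper bounds borrow this idea of budgets, together with a lemma of Kalnishkan and Vyugin (2005) on decreasing rates. Our lower bounds show that for countably many experts no method can match the best bound (1) over an interval of rates, even up to a factor $T^{0.49}$.

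Banerjee, Bhatt and Yu (2024) improve the constant with which one can compete with FTL and a worst-case bound simultaneously, and they prove a constant lower bound on that ratio. Grünwald (2012) learns the rate from the mixability gap for arbitrary models, but assumes i.i.d. data.

Squint (Koolen and Van Erven, 2015) and the NormalHedge variant of Freund et al. (2026) satisfy prior-dependent or quantile bounds with little overhead for tuning. Their bounds involve second moments that depend on the algorithm's own play. Marinov and Zimmert (2021) rule out optimally tuned quantile bounds in terms of the variance under the learner's own weights. These results do not address data on which Hedge itself has a small mixability gap.

Our construction is inspired by *points of increase*, levels that a path crosses without coming back. Brownian motion has none (Dvoretzky, Erdős and Kakutani, 1961), while finite random walks occasionally do (Peres, 1996). The proofs need only the gambler's ruin formulas. Packing dimension is due to Tricot (1982).

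### 1.3 Outline

Section 2 collects basic facts and settles (2). Section 3 gives the upper bounds. Section 4 builds the lower bound and ends with the main theorem. Section 5 discusses its consequences and limits.

## 2 Bounded Regret for Hedge and for FTL

### 2.1 Basic Properties of the Mixability Gap

Let $\delta_t^{(\eta)}=\Delta_t^{(\eta)}-\Delta_{t-1}^{(\eta)}$, and let $v_t^{(\eta)}$ be the variance of $\ell_{t,k}$ when $k\sim\mathbf w_t^{(\eta)}$. A variance is the smallest mean squared distance to a constant, so for probability vectors $\mathbf w,\mathbf w'$,
$$
w_k\le Cw'_k\text{ for all }k\quad\Longrightarrow\quad\operatorname{Var}_{\mathbf w}\le C\operatorname{Var}_{\mathbf w'}.\tag{3}
$$
The following standard facts are proved in Appendix A.

**Lemma 1.** *For any prior and any $\eta\in(0,\infty)$:*

1. *$0\le\delta_t^{(\eta)}\le1$, and $\Delta_T^{(\eta)}$ is continuous in $\eta$.*
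2. *$\frac12\eta e^{-\eta}v_t^{(\eta)}\le\delta_t^{(\eta)}\le\frac12\eta e^{\eta}v_t^{(\eta)}$.*
3. *A learner who plays $\mathbf w_t^{(\eta_t)}$ with $\eta_1\ge\eta_2\ge\cdots$ has*
$$\mathcal R_{T,k}\le\frac{\ln(1/\pi_k)}{\eta_T}+\sum_{t=1}^T\delta_t^{(\eta_t)}.$$

Since variances are at most $1/4$, the choice $\eta_t=1/\sqrt t$ guarantees, on all data,
$$
\mathcal R_{T,k}\le\bigl(1+\ln(1/\pi_k)\bigr)\sqrt T.\tag{4}
$$

### 2.2 Finitely Many Experts

When the leader is overtaken, FTL pays a loss difference, whereas Hedge pays roughly its square. This decides the question about (2).

**Theorem 2.** *Let $2\le K<\infty$, $\eta\in(0,\infty)$ and $\mathcal Y\subseteq[0,1]$. Implication (2) holds for all sequences with losses in $\mathcal Y$ if and only if $\mathcal Y$ is finite. If distinct elements of $\mathcal Y$ differ by at least $g$, then*
$$\mathcal R_T^{\rm ftl}\le\frac{4Ke^{2\eta}}{\eta g}\,\mathcal R_T^{(\eta)}.$$

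**Proof.** Among the leaders before round $t$, let $i$ have the largest loss in that round. Let $j$ be a leader after the round, and put $s_t=\ell_{t,i}-\ell_{t,j}\ge0$. As $L_t^*\ge L_{t-1}^*+\ell_{t,j}$, the regret of FTL grows by at most $s_t$.

Both experts were within $1$ of the lead before the round, so both have Hedge weight at least $e^{-\eta}/K$. Hence $v_t^{(\eta)}\ge e^{-\eta}s_t^2/(2K)$, and Lemma 1 gives
$$
\sum_{t\le T}s_t^2\le\frac{4Ke^{2\eta}}{\eta}\Delta_T^{(\eta)}\le\frac{4Ke^{2\eta}}{\eta}\mathcal R_T^{(\eta)}.
$$
The stated inequality follows from $s_t\le s_t^2/g$.

If $\mathcal Y$ is infinite, then for each $n$ it contains values $y_n$ and $y_n+d_n$ with $0<d_n\le2^{-n}$. Start from a tie. Give expert 1 the losses $y_n,\ y_n+d_n$ in two successive rounds, and give all other experts the same two losses in reverse order. This restores the tie and adds $(1-1/K)d_n$ to the regret of FTL. By Lemma 1 it adds $O(d_n^2)$ to $\Delta^{(\eta)}$. Repeat the pair of rounds $\lceil1/d_n\rceil$ times, for $n=1,2,\dots$ Then FTL has unbounded regret, while every finite $\eta$ is good. ∎

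## 3 Descent

We now let the learner search for a good rate. From here on, $E\subseteq[a,b]$ is a nonempty compact set of rates, with $0<a\le b<\infty$. Let $\mathcal N(S,\rho)$ be the least number of closed intervals of length $\rho$ that cover $S$.

Given a budget $B$, the strategy *Descent*$(E,B)$ plays Hedge with the largest rate that is still within budget:
$$
\eta_t=\max\{\eta\in E:\Delta_{t-1}^{(\eta)}\le B\}.
$$
It *expires* when this set becomes empty.

**Lemma 3.** *As long as Descent$(E,B)$ has not expired,*
$$
\mathcal R_{T,k}\le\frac{\ln(1/\pi_k)}a+\Bigl(\frac bae^{2b+1}B+1\Bigr)\mathcal N(E,1/T).
$$
*If $E$ has $n$ elements, the last term may be replaced by $(B+1)n$.*

**Proof.** The rates are nonincreasing, so by Lemma 1 it suffices to bound $\sum_t\delta_t^{(\eta_t)}$. Any single rate contributes at most $B+1$, which proves the second claim.

If $|\eta-\eta'|\le1/T$ and $t\le T$, then $w^{(\eta)}_{t,k}\le e\,w_{t,k}^{(\eta')}$. By (3) and Lemma 1, $\delta_t^{(\eta)}\le(b/a)e^{2b+1}\delta_t^{(\eta')}$. Fix an interval of the cover, and let $s\le T$ be the last round whose rate lies in it. The earlier such rounds contribute at most
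$$(b/a)e^{2b+1}\Delta_{s-1}^{(\eta_s)}\le(b/a)e^{2b+1}B,$$
and round $s$ contributes at most $1$. Summing over the cover completes the proof. ∎

Countably many copies of Descent can be tried in turn. This suggests measuring $E$ by its *packing dimension* (see Falconer, 2003, Chapter 3):
$$
\overline{\dim}\,S=\limsup_{\rho\downarrow0}\frac{\ln\mathcal N(S,\rho)}{\ln(1/\rho)},\qquad
\dim_{\rm P}E=\inf\Bigl\{\sup_i\overline{\dim}\,E_i:E=\bigcup_{i=1}^\infty E_i\Bigr\}.
$$
Countable sets have dimension $0$, intervals have dimension $1$, and Cantor sets provide every value in between.

**Theorem 4.** *For any prior and any $\alpha>\dim_{\rm P}E$ there is a strategy such that, whenever $E$ contains a good rate,*
$$\mathcal R_{T,k}\le\frac{\ln(1/\pi_k)}a+CT^\alpha\qquad\text{for all }T,k,$$
*where $C$ may depend on the loss sequence. If $E$ is countable, one may take $\alpha=0$.*

**Proof.** Write $E=\bigcup_iE_i$ with $\overline{\dim}\,E_i<\alpha$. Taking closures does not change $\mathcal N$, so we may assume that each $E_i$ is compact. For countable $E$, use singletons.

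Enumerate the pairs $(i,B)$ with $B\in\mathbb N$. In each round, copy the first Descent$(E_i,B)$ that has not expired, simulated from round 1. If $E$ contains a good rate, some copy never expires, so the choice is constant after some round $t_0$. The learner's cumulative loss exceeds that of the final copy by at most $t_0$, and Lemma 3 applies to that copy. ∎

For finite $K$, a countable set of rates is always enough.

**Corollary 5.** *For finite $K$ there is a strategy that has bounded regret whenever FTL, or Hedge with some rate in $(0,\infty)$, has bounded regret.*

**Proof.** For $\eta'>\eta$,
$$w_{t,k}^{(\eta')}\le e^{-\eta(L_{t-1,k}-L^*_{t-1})}\le Kw_{t,k}^{(\eta)}.$$
By (3) and Lemma 1, every finite rate above a good rate is good. Run the preceding strategy on the singletons of $\{1,2,\dots\}\cup\{\infty\}$. Here $\infty$ stands for FTL, whose nondecreasing regret takes the place of $\Delta$. The strategy eventually follows a single algorithm with bounded regret. ∎

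## 4 Hiding the Good Learning Rate

Lemma 3 charges the covering number of $E$, where model selection usually charges its logarithm. In this section the experts are $1,2,\dots$, and we show that the larger charge is necessary.

The idea is as follows. An expert with prior weight $e^{-r}$ takes over the Hedge weights when its lead passes roughly $r/\eta$. Each rate thus has its own threshold, and it accumulates mixability gap only while the lead is near that threshold. Let the lead be a fair random walk. A given threshold is crossed cleanly, and left behind by a distance $m$, with probability of order $1/m$. Among $n$ thresholds we can therefore expect one with $m$ of order $n$.

For that lucky rate, Hedge puts almost all its weight on the new expert. It is then unaffected by a contest of size $m$ between experts 1 and 2. The learner has faced only fair coins, and has no savings with which to pay for this contest.

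We first analyse one attempt to cross a threshold. We then organise attempts into a phase, and finally concatenate phases.

### 4.1 Fair Steps

A *step of size $s\in(0,1]$* for a set $A$ of experts is a round decided by a fresh fair coin. On heads, the experts in $A$ lose $0$ and all others lose $s$. On tails the roles are reversed. Define the *height* of $A$ from the current Hedge weights by
$$
x^{(\eta)}(A)=\frac1\eta\ln\frac{w^{(\eta)}(A)}{1-w^{(\eta)}(A)}.
$$
For every $\eta$, the step changes this height by $+s$ on heads and by $-s$ on tails. The loss variance is $s^2w^{(\eta)}(A)(1-w^{(\eta)}(A))$. For $\eta\in[a,b]$, Lemma 1 therefore gives
$$
\delta^{(\eta)}\le\kappa s^2e^{-a|x^{(\eta)}(A)|},\qquad\kappa=\tfrac12be^b,\tag{5}
$$
where the height is measured before the step.

Write $\mathcal R^{1,2}_T=\max\{\mathcal R_{T,1},\mathcal R_{T,2}\}$. The next lemma is all we need to know about the learner.

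**Lemma 6.** *After any history of length $T_0$, let a bounded number of adaptively chosen steps be taken. Let $m\ge200(T_0+1)$. Suppose that, with probability at least $3/4$, the steps change $L_{t,1}-L_{t,2}$ by $\pm m/2$ in total. Then for every strategy, with probability at least $1/2$, $\mathcal R_t^{1,2}\ge m/50$ at some time during the steps.*

**Proof.** In a step all experts have the same expected loss. So $X_{t,k}=\mathcal R_{t,k}-\mathcal R_{T_0,k}$ is a martingale with increments bounded by $1$. By optional stopping, it falls to $m/40-m/2$ before rising to $m/40$ with probability at most $(m/40+1)/(m/2)\le1/10$.

If $|X_{t,1}-X_{t,2}|=m/2$ at the end and neither has reached $m/40$, then one of them has made such a fall. Hence one of them reaches $m/40$ with probability at least $3/4-2/10>1/2$. The regret is then at least $m/40-T_0\ge m/50$. ∎

We will use the gambler's ruin formulas. A simple random walk started at $i\in\{0,\dots,N\}$ and stopped at the endpoints reaches $N$ with probability $i/N$. Its expected duration is $i(N-i)$. Its expected number of visits to an interior point $j$ is $2\min\{i,j\}(N-\max\{i,j\})/N$.

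### 4.2 A Single Attempt

Fix a tolerance $\varepsilon>0$. Choose an integer $z\ge1$ so large that
$$
\kappa\sum_{j\ge1}2je^{-a(z+j-1)}\le\frac\varepsilon{12}
\qquad\text{and}\qquad
\sup_{m\ge0}10\kappa m^2e^{-a(z+m/2)}\le\varepsilon.\tag{6}
$$
Choose an integer $q\ge2z+1$ with $\kappa(2z+1)^2/q\le\varepsilon$, and put $p=2^{-q}/24$. These numbers depend only on $\varepsilon$, $a$ and $b$.

**Definition 7 (Attempt).** Let $\Lambda\ge2z+2$, and let $m\ge2$ be an integer. An *attempt* for a target rate $\eta\in[a,b]$ moves a set $A$ whose height for $\eta$ starts in $[-4\Lambda,-z]$. It has three stages.

- *Approach.* Take unit steps until the height is at least $-z$ or at most $-5\Lambda$.
- *Crossing.* Take up to $q$ equal steps, sized so that $q$ heads bring the height to $z+1$. Stop at the first tails.
- *Escape.* Take unit steps until the height is $z$ or $z+m$.

A stage is *passed* if it ends at its upper goal and adds at most $\varepsilon$ to $\Delta^{(\eta)}$. The attempt stops after the first stage that is not passed. It *succeeds* if all three are passed.

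**Lemma 8.** *Conditionally on any history:*

1. *An attempt succeeds with probability at least $p/m$. An escape, once begun, is passed with probability at least $1/(2m)$.*
2. *Approach and crossing together take at most $9\Lambda^2+q$ rounds in expectation. An escape takes at most $m$ rounds in expectation.*
3. *For $y>0$, the height reaches $z+y$ with probability at most $1/y$.*

**Proof.** The approach is a walk on an interval of length at most $6\Lambda$, started at least $\Lambda$ above the lower end. It reaches the upper end with probability at least $1/6$, and its expected duration is at most $9\Lambda^2$.

The point $j$ below the upper end has absolute height at least $z+j-1$, and is visited at most $2j$ times in expectation. By (5) and (6), the expected mixability gap of the approach is at most $\varepsilon/12$. By Markov's inequality, the approach is passed with probability at least $1/6-1/12=1/12$.

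The steps of the crossing have size at most $(2z+1)/q\le1$, so their total gap is at most $\varepsilon$. The crossing is passed with probability $2^{-q}$.

The escape reaches $z+m$ with probability $1/m$, and has expected duration $m-1$. It visits $z+j$ at most twice in expectation, and from there it reaches the top with probability $j/m$. Conditionally on reaching the top, it therefore visits $z+j$ at most $2j$ times in expectation. Its conditional expected gap is then at most $\varepsilon/12$, so it is passed with probability at least $11/(12m)$. This proves the first two claims.

Heights above $z+1$ occur only during the escape, which gives the third claim. ∎

### 4.3 A Phase

A phase draws the sets for its attempts from a *reservoir* $P_0$, whose complexity is governed by a large parameter $r$. We treat two cases together.

- **(A)** The prior is a power law, $r$ is an integer, and $P_0=\{2^r+1,\dots,2^{r+1}\}$.
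- **(B)** The prior is arbitrary, $P_0=\{k\}$ for some $k\ge3$, and $r=\ln(1/\pi_k)$.

A single expert needs about $r^2$ fair steps to gain a lead of order $r$. In case (A), selection among the many available experts will achieve this in $O(r)$ steps.

Let $I(A)=-\ln\pi(A)$. There are positive constants $c_1,c_2,c_3$, depending only on $\pi$, with the following properties for large $r$. Every nonempty $A\subseteq P_0$ has $c_1r\le I(A)\le c_2r$. In case (A), keeping half of the members of $A$ increases $I(A)$ by at most $c_3$, because the prior weights within $P_0$ differ by a bounded factor.

Put $\Lambda=\ln^2r$. We call rates $b\ge\eta_1>\dots>\eta_n\ge a$ *candidates* if
$$
I(P_0)\Bigl(\frac1{\eta_{i+1}}-\frac1{\eta_i}\Bigr)\ge4\Lambda\qquad\text{for }1\le i<n.\tag{7}
$$
Summing (7) shows that $n\le r$ when $r$ is large.

**Lemma 9 (One Phase).** *Fix $\varepsilon>0$ and a history of length $T_0$, and let $r$ be sufficiently large in terms of $\varepsilon,T_0,a,b,\pi$. For any $n$ candidates and any even $m$ with $2\le m\le pn/100$, the history can be continued by steps in such a way that:*

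1. *For every outcome of the coins, some candidate accumulates a mixability gap of at most $5\varepsilon$ during the phase.*
2. *With probability at least $3/4$, the phase changes $L_{t,1}-L_{t,2}$ by $\pm m/2$.*
3. *The phase lasts at most $50m^2+20r\Lambda^2$ rounds in case (A). It lasts at most $Cr^2$ rounds in case (B), where $C$ depends only on $a$.*

**Proof.** The phase consists of a search for a successful attempt, followed by a contest between experts 1 and 2.

*Bookkeeping.* During the search, $P_0$ is partitioned into at most $r+1$ *blocks*, and each step moves one block. Blocks may be split but are never merged. All experts outside $P_0$ receive the same losses. The members of a block $A$ have gained a common *lead* $y(A)$ over those experts since time $T_0$. Define the *nominal height*
$$u^{(\eta)}(A)=y(A)-I(A)/\eta .$$
Splitting a block lowers nominal heights. Also, by (7),
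$$
u^{(\eta_{i+l})}(A)\le u^{(\eta_i)}(A)-4l\Lambda.\tag{8}
$$
A candidate is *exposed* once some block has had nominal height above $-\Lambda$ for it. Initially every nominal height is at most $-c_1r/b<-3\Lambda$, so no candidate is exposed. By (8), the exposed candidates always form an initial segment of the list.

Nominal heights are close to true heights. The Hedge weights are proportional to $\pi_k\exp(-\eta L_{T_0,k}+\eta y_k)$, where $y_k$ is the lead of expert $k$. In this normalisation, a block $A$ has weight between $e^{-\eta T_0}e^{\eta u^{(\eta)}(A)}$ and $e^{\eta u^{(\eta)}(A)}$. If $\eta$ is unexposed, the complement of $A$ has weight between $\frac12e^{-\eta T_0}$ and $r+1$. Thus, for unexposed $\eta$ and large $r$,
$$
|x^{(\eta)}(A)-u^{(\eta)}(A)|\le T_0+\frac{\ln(r+1)}a\le\frac\Lambda2.\tag{9}
$$

*The search.* Repeat the following until an attempt succeeds. Take the first unexposed candidate as the target. Prepare a block whose nominal height for the target lies in $[-3\Lambda,-\Lambda]$. Then make an attempt with this block, which (9) permits. The preparation depends on the case.

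In case (B), take unit steps with the single expert until its nominal height is at least $-3\Lambda$. This exposes no candidate.

In case (A), one block is designated as the *pool*, initially $P_0$. Let $D=\lceil100c_2/a\rceil$. While the pool's nominal height for the target is below $-2\Lambda$, hold a *duel*:

- Split the pool into two halves.
- Move one half by unit steps until its lead has changed by $\pm D$.
- Make the half with the larger lead the new pool.

Once the pool's nominal height is at least $-2\Lambda$, split it once more. Use one half for the attempt and keep the other as the pool.

A change of target only lowers nominal heights. So the pool and the duelling halves always stay below $-2\Lambda+D\le-\Lambda$, and duels expose no candidate. The block used for the attempt starts at nominal height at least $-2\Lambda-c_3/a\ge-3\Lambda$, as required.

The phase is *aborted* immediately if $\eta_n$ becomes exposed, if a pool with one member has to be split, or if the search would exceed $\tau$ rounds. We set
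$$\tau=40m^2+20r\Lambda^2\ \text{ in case (A)},\qquad \tau=40m^2+20r\Lambda^2+C_0r^2\ \text{ in case (B)},$$
where $C_0$ depends only on $a$ and is chosen below.

*The contest.* After a successful attempt, take unit steps for the set $\{1\}$ until $L_{t,1}-L_{t,2}$ has changed by $\pm m/2$, or until $10m^2$ steps have been taken. This ends the phase. Claim 3 follows from the time limits and $m\le n\le r$.

*Proof of claim 1.* By (5) and (9), the search steps that begin while a candidate is unexposed cost it a total gap of at most $\kappa\tau e^{-a\Lambda/2}$. This is at most $\varepsilon$ for large $r$, because $\tau=O(r^2)$ and $\Lambda=\ln^2r$. If the phase is aborted, the claim therefore holds for $\eta_n$.

Otherwise, consider the successful target. It pays at most $\varepsilon$ before the successful attempt and at most $3\varepsilon$ during it. The moved block then has height $z+m$. This block does not contain expert 1, so $\{1\}$ has height at most $-z-m$. The height of $\{1\}$ remains at most $-z-m/2$ during the contest, which by (5) and (6) costs at most $\varepsilon$.

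*Proof of claim 2.* Consider the search without its time limit, and let every attempt run to completion before the other abort conditions are checked. This process agrees with the real search until an abort occurs. We bound the probability of each cause of failure.

At most one attempt succeeds. By Lemma 8, the expected number of attempts is therefore at most $m/p\le n/100$. Likewise, the expected number of escapes is at most $2m$.

(i) *Running out of candidates.* Suppose that an attempt with target $\eta_i$ exposes $\eta_{i+l}$, where $l\ge1$. By (8), the nominal height for $\eta_i$ has exceeded $(4l-1)\Lambda$. The difference between true and nominal height is constant during an attempt. So by (9), the true height has exceeded $(4l-\frac32)\Lambda\ge z+1+2l\Lambda$. By Lemma 8 this has probability at most $1/(2l\Lambda)$.

An attempt thus exposes at most $1+\sum_{l\le n}1/(2l\Lambda)\le2$ candidates in conditional expectation. The expected total is at most $n/50$, so $\eta_n$ is exposed with probability at most $0.02$.

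(ii) *Exhausting the pool in case (A).* The pool's lead never decreases, and each duel raises it by $D$ with probability $1/2$. The lead is at most $c_2r/a$, because the pool's nominal height is negative. Hence the expected number of duels is at most $2c_2r/(aD)\le r/50$. Including attempts, the expected number of splits is at most $0.03r$. Exhaustion requires $r$ splits, so it has probability at most $0.03$.

(iii) *Running out of time.* The expected time spent on attempts and duels is at most
$$\frac n{100}(9\Lambda^2+q)+2m^2+\frac{D^2r}{50}\le2m^2+r\Lambda^2 .$$
This time exceeds $40m^2+20r\Lambda^2$ with probability at most $0.05$.

In case (B) we must also count the preparation steps. Concatenated, they form an initial segment of a simple random walk $W$. With probability at least $0.99$ there are at most $n$ attempts, and each lowers the expert's lead by at most $6\Lambda$. Summing (7) gives $6n\Lambda\le3r/a$. The lead is at most $r/a$ during preparation, so on this event $W\le4r/a$ throughout the search. By the reflection principle we can choose $C_0$ so that a simple random walk stays below this level for $C_0r^2$ steps with probability at most $0.01$. Preparation therefore adds at most $0.02$ to the failure probability.

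(iv) *An unfinished contest.* The expected time to move by $\pm m/2$ is $m^2/4$, so the limit $10m^2$ intervenes with probability at most $0.025$.

These probabilities sum to less than $1/4$. Experts 1 and 2 have equal losses during the search, so claim 2 follows. ∎

A single phase already shows that Lemma 3 has the right order for finite grids.

**Theorem 10.** *Fix any prior on $\{1,2,\dots\}$ and a set $E\subseteq[a,b]$ of $n$ rates. Consider the loss sequences on which some $\eta\in E$ has $\sup_T\Delta_T^{(\eta)}\le1$. On all of them, Descent$(E,1)$ has $\mathcal R_{T,k}\le\ln(1/\pi_k)/a+2n$.*

*Conversely, there are $c>0$ and $n_0$, depending only on $a$ and $b$, such that for $n\ge n_0$ every strategy has $\mathcal R_T^{1,2}\ge cn$ for some $T$ on one of these sequences.*

**Proof.** The upper bound is Lemma 3. For the lower bound, use case (B) with $T_0=0$ and $\varepsilon=1/5$. Since $\pi_k\to0$, we can take $r$ large enough for the elements of $E$ to satisfy (7). Let $m$ be the largest even integer not exceeding $pn/100$. Apply Lemmas 9 and 6, and give zero losses after the phase. ∎

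### 4.4 Infinitely Many Phases

After a phase, all rates sufficiently close to the surviving candidate also have a small mixability gap. If $E$ is rich enough, they provide the candidates for another phase.

**Theorem 11.** *Let $\varepsilon>0$. In each case below there is a random loss sequence with the following two properties. For every outcome, some $\eta\in E$ has $\sup_T\Delta_T^{(\eta)}\le\varepsilon$. For every strategy, the stated conclusion holds almost surely.*

1. *If $\pi$ is a power law and $\dim_{\rm P}E>1/2$, then $\mathcal R_T^{1,2}\ge\sqrt T/400$ infinitely often.*
2. *If $\pi$ is a power law and $0<\alpha<\dim_{\rm P}E\le1/2$, then $\mathcal R_T^{1,2}\ge T^\alpha$ infinitely often.*
3. *If $\pi$ is arbitrary and $E$ is uncountable, then $\sup_T\mathcal R_T^{1,2}=\infty$.*
4. *If $\pi$ is arbitrary and $E$ contains an interval of positive length, then $\mathcal R_T^{1,2}\ge\sqrt T/\ln^3T$ infinitely often.*

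**Proof.** We first choose a nonempty compact set $F\subseteq E$ whose nonempty relatively open subsets are all large.

In case 1, fix $d$ with $1/2<d<\dim_{\rm P}E$. In case 2, fix $d$ with $\alpha<d<\dim_{\rm P}E$. Obtain $F$ by the standard device of removing from $E$ all open intervals $U$ with rational endpoints for which $\dim_{\rm P}(E\cap U)\le d$. The removed set is a countable union, so its packing dimension is at most $d$. Hence $F$ is nonempty. For the same reason, $\dim_{\rm P}(F\cap U)>d$ whenever a rational open interval $U$ meets $F$. Every nonempty relatively open $S\subseteq F$ therefore has $\overline{\dim}\,S>d$.

In case 3, let $F$ be a nonempty perfect subset of $E$, which exists by the Cantor–Bendixson theorem. In case 4, let $F$ be a closed interval of positive length.

Let $T_j$ be the time at which phase $j$ ends, with $T_0=0$, and put
$$S_j=\{\eta\in F:\Delta^{(\eta)}_{T_j}<(1-2^{-j-1})\varepsilon\}.$$
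This set is relatively open by Lemma 1, and $S_0=F$. Run phase $j+1$ with tolerance $2^{-j-2}\varepsilon/5$ and with candidates from $S_j$. Lemma 9 then ensures that $S_{j+1}$ is nonempty.

The sets $\{\eta\in F:\Delta_{T_j}^{(\eta)}\le\varepsilon\}$ are thus nonempty, compact and decreasing. Each phase takes at least one round, so any rate in their intersection has the first property.

It remains to choose the parameters of each phase. We always let $m$ be the largest even integer not exceeding $pn/100$, and we arrange that $m\ge200(T_j+1)$. By Lemmas 9 and 6, with conditional probability at least $1/2$ the phase contains a time $T$ with
$$\mathcal R_T^{1,2}\ge m/50.\tag{10}$$
So almost surely (10) occurs in infinitely many phases. In the choices below, the history and $p$ are fixed before the scale is taken to be large.

*Cases 1 and 2.* Since $\overline{\dim}\,S_j>d$, there are arbitrarily small $\rho$ for which $S_j$ contains $n=\lceil\rho^{-d}\rceil$ points at mutual distances at least $\rho$. Use these points in case (A), with $r=\lceil\rho^{-1}\ln^3(1/\rho)\rceil$. The left side of (7) is at least $c_1r\rho/b^2$, which exceeds $4\ln^2r$ for small $\rho$. As $\rho\to0$,
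$$m=\rho^{-d+o(1)},\qquad T_{j+1}\le50m^2+\rho^{-1-o(1)}.$$
In case 1, we take $\rho$ so small that $T_{j+1}\le64m^2$. Then (10) gives regret at least $\sqrt T/400$. In case 2 we have $T_{j+1}\le\rho^{-1-o(1)}$, and we take $\rho$ so small that $m/50\ge T_{j+1}^\alpha$.

*Case 3.* The set $S_j$ is infinite. Choose enough of its points to make $m\ge200(T_j+1)$. Then use case (B), with $r$ large enough for (7) and Lemma 9. The right side of (10) tends to infinity with $j$.

*Case 4.* The set $S_j$ contains an interval. Use case (B), with $n=\lfloor r/\ln^{5/2}r\rfloor$ equally spaced points of that interval. They satisfy (7) for large $r$. Now $m$ is of order $r/\ln^{5/2}r$, and the time in (10) satisfies $m/50\le T\le T_j+Cr^2$. For large $r$ this gives $m/50\ge\sqrt T/\ln^3T$. ∎

We can now combine the upper and lower bounds. Call an exponent $\alpha\ge0$ *attainable* for $(\pi,E)$ if some strategy satisfies
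$$\sup_{T\ge1}\mathcal R_{T,k}/T^\alpha<\infty\qquad\text{for every expert }k$$
on every loss sequence for which $E$ contains a good rate.

**Theorem 12 (Main Theorem).** *Let $\pi$ be a prior with full support on $\{1,2,\dots\}$, and let $E\subset(0,\infty)$ be nonempty and compact. Then bounded regret, that is, the exponent $0$, is attainable if and only if $E$ is countable. If $\pi$ is a power law, then*
$$\inf\{\alpha:\alpha\text{ is attainable}\}=\min\{\dim_{\rm P}E,\ 1/2\}.$$
*If $E$ contains an interval of positive length, this infimum equals $1/2$ for every such prior.*

**Proof.** The upper bounds are Theorem 4 and (4). The lower bounds are Theorem 11. ∎

## 5 Discussion and Conclusion

With finitely many experts, a learner can have bounded regret whenever some fixed learning rate does, and FTL suffices exactly when the set of loss values is finite. With infinitely many experts she can do so for countably many rates, but for no uncountable compact set of rates. For an interval of rates, the promise that one of them is good does not lower the worst-case exponent at all.

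### 5.1 Competing with the Best Learning Rate

Theorem 11 rules out even a very weak form of competing with (1). For no prior on infinitely many experts is there a strategy that guarantees
$$\mathcal R_{T,k}\le T^{\alpha}\,\Phi\bigl(k,\eta,\Delta_T^{(\eta)}\bigr)\qquad\text{for all }T,\ k\text{ and }\eta\in[1,2],$$
where $\alpha<1/2$ and $\Phi$ is any finite function that is nondecreasing in its last argument.

Small loss differences, which were essential in Theorem 2, play only a minor role here. They occur only in the crossing stage. Replace that stage by $2z+1$ unit steps, shift the escape accordingly, and use tolerance $1$ in every phase. Each phase then costs the surviving rate a constant. By inserting rounds of zero loss before the phases, we obtain the four lower bounds of Theorem 11 with losses in $\{0,1\}$. The promise becomes $\Delta_T^{(\eta)}\le f(T)$, for any prescribed positive, nondecreasing and unbounded $f$.

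### 5.2 The Wider Picture

With finitely many experts, every finite rate above a good rate is good, so a grid cannot miss them all. With infinitely many experts, complex experts can distinguish arbitrarily close rates, and a good rate may be exceptional. In our construction each fixed rate almost surely fails, because it is itself a strategy. By Fubini's theorem, the good rates almost surely form a set of Lebesgue measure zero. We do not know whether bounded regret is attainable under the stronger promise that this set has positive measure.

For infinitely many experts we have measured regret against each fixed expert, as in (1). We do not claim that Hedge stays within a constant of $\inf_kL_{T,k}$ on our sequences. Finally, the exact exponent for Cantor sets of rates remains open for priors with lighter tails, such as $\pi_k=2^{-k}$, which have too few experts of each complexity for the duels of Lemma 9.

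## Appendix A. Proof of Lemma 1

Write $\mathbf w=\mathbf w_t^{(\eta)}$ and $h=h_t^{(\eta)}$. By the definition of the mix loss,
$$\delta_t^{(\eta)}=h+\frac1\eta\ln\sum_kw_ke^{-\eta\ell_{t,k}}=\frac{\psi(\eta)}\eta,\qquad\text{where }\psi(\lambda)=\ln\sum_kw_ke^{\lambda(h-\ell_{t,k})}.$$
Thus $\delta_t^{(\eta)}\le h\le1$. Continuity in $\eta$ follows by dominated convergence.

We have $\psi(0)=\psi'(0)=0$. Moreover, $\psi''(\lambda)$ is the loss variance under weights that are within a factor $e^\lambda$ of $\mathbf w$. By (3), it lies between $e^{-\eta}v_t^{(\eta)}$ and $e^{\eta}v_t^{(\eta)}$ for $0\le\lambda\le\eta$. Taylor's theorem gives the second item, and with it $\delta_t^{(\eta)}\ge0$.

For the third item we follow Kalnishkan and Vyugin (2005). By Jensen's inequality, $M_t^{(\eta)}$ is nonincreasing in $\eta$. With $\eta_0=\eta_1$, it follows that
$$H_T-\sum_{t=1}^T\delta_t^{(\eta_t)}=\sum_{t=1}^T\bigl(M_t^{(\eta_t)}-M_{t-1}^{(\eta_t)}\bigr)\le\sum_{t=1}^T\bigl(M_t^{(\eta_t)}-M_{t-1}^{(\eta_{t-1})}\bigr)=M_T^{(\eta_T)}.$$
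The right side is at most $L_{T,k}+\ln(1/\pi_k)/\eta_T$. ∎
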